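\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{geometry}

\def\bv{\pmb{v}}
\def\bw{\pmb{w}}
\def\bx{\pmb{x}}
\def\bz{\pmb{z}}
\def\bbC{\mathbb{C}}
\def\bbE{\mathbb{E}}
\def\bbP{\mathbb{P}}
\def\HH{\mathrm{H}}
\def\T{\mathrm{T}}
\def\F{\mathrm{F}}
\def\rd{\mathrm{d}}
\def\ri{\mathrm{i}}
\def\ddc{\mathrm{dd}^{\mathrm c}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}

\title{How Large Can The Minimal Perturbation Be For The Rectangular Multiparameter Eigenvalue Problem?}
\author{Claude}
\date{Autonomous unpublished manuscript}

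\begin{document}
\maketitle

\begin{abstract}
Let $\theta_1$ be the squared Frobenius distance from a rectangular $k$-parameter eigenvalue problem to the set of problems that have an eigen-tuple. If the $i$th equation is $m_i\times n_i$ with $m_i\ge n_i$ and $C_i$ is the block row of its complex coefficient matrices, we prove that
$\theta_1\le\sum_i\frac{m_i-n_i}{n_i}\|C_i\|_2^2$.
Thus every nearly square problem is nearly solvable. When all equations are $(n+1)\times n$, the largest value of $\theta_1/\sum_i\|C_i\|_2^2$ lies between $1/(n+k-1)$ and $1/n$. When only the first equation is nonsquare, we also prove
$\theta_1\le(\frac1{n_1}-\frac1{m_1})\|C_1\|_{\F}^2$,
and both bounds are then attained if $m_1-n_1$ divides $n_1$. The eigenvalues of a randomly compressed square problem, provided that they are finite in number, meet the first bound on average.
\end{abstract}

\medskip
{\bf Keywords.} Rectangular multiparameter eigenvalue problem; minimal perturbation; backward error; Bombieri inequality; random compression

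\medskip
{\bf AMS subject classifications.} 65F15, 15A18, 15A22, 15A45, 32U40

\section{Introduction}\label{sec:intro}
Let $A_i,B_{i1},\ldots,B_{ik}\in\bbC^{m_i\times n_i}$ with $m_i\ge n_i$, and consider the equations
\begin{equation}\label{eq:RMEP}
A_i\bx_i=\lambda_1B_{i1}\bx_i+\cdots+\lambda_kB_{ik}\bx_i\quad\mbox{for $1\le i\le r$}
\end{equation}
in the scalars $\lambda_s\in\bbC$ and the nonzero vectors $\bx_i\in\bbC^{n_i}$. For $r=k$ this is the {\em rectangular multiparameter eigenvalue problem\/} (RMEP) of Han, Zhang, and Li \cite{hazl:2025}. It is the usual {\em multiparameter eigenvalue problem\/} (MEP) if all $m_i=n_i$, and the {\em rectangular generalized eigenvalue problem\/} (RGEP) if $k=1$. Our main interest is $r=k$, but we allow any $1\le r\le k$, which also covers a single rectangular pencil in several parameters \cite{hokp:2024,vedd:2026}. We write
$$
C_i=[A_i,B_{i1},\ldots,B_{ik}]\in\bbC^{m_i\times(k+1)n_i}.
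$$

An MEP always has an eigen-tuple, possibly at infinity \cite{atki:1972}. One extra row in one equation generically destroys all of them. For this reason, \cite{hazl:2025} defines an approximate eigen-tuple through the smallest perturbation of the data that restores a solution, and denotes the squared Frobenius norm of this perturbation by $\theta_1$.

We ask how large $\theta_1$ can be. In other words, does the existence theorem for MEPs degrade gradually as rows are added, or can a few rows move a large problem far from every solvable one? The question bears on how a computed $\theta_1$ should be read, because a small value is evidence of an underlying eigen-tuple only if it is smaller than what the sizes alone enforce. Nearly square problems are also the ones that arise from differential equations: the spectral discretizations in \cite{hazl:2025} have $m_i=n_i+2$.

\subsection{Earlier work}
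For RGEP, minimal perturbations were studied by Boutry, Elad, Golub, and Milanfar \cite{boeg:2005}, by Ito and Murota \cite{itmu:2016}, and by Kressner, Mengi, Naki\'c, and Truhar \cite{kmnt:2014}. Closely related are rectangular pseudospectra \cite{wrtr:2002}, the distance to uncontrollability \cite{gmox:2006}, and Boley's computable bounds on the distance to a different Kronecker structure \cite{bole:1990}. Backward errors for one rectangular pencil in several parameters are treated in \cite{vedd:2026}. These works characterize or estimate a distance for given data. We know of no earlier a priori bound on $\theta_1$ that tends to $0$, relative to the 2-norms of the $C_i$, as $m_i/n_i\to1$. For $k=1$ our bound has a relative in operator theory, the Berger--Shaw inequality for hyponormal operators \cite{besh:1973}, in which the number of cyclic vectors plays the role of $m-n$.

The tools that we combine are classical. They are the curvature of a holomorphic subbundle \cite{grha:1978}, the formula for the expected zeros of a random holomorphic function \cite{edko:1995,shze:1999}, and Bombieri's inequality for products of polynomials \cite{bbem:1990,rezn:1993}. Random compression to a square problem is not new either. It is used in \cite{hokp:2024} to find exact eigenvalues of a rectangular pencil, and it is analyzed near a simple eigenvalue in \cite{shao:2026}.

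\subsection{Contributions}
For $r=k$ and arbitrary complex data with $m_i\ge n_i$, our results are the following.
\begin{enumerate}
\item We prove (Theorem~\ref{thm:main})
\begin{equation}\label{eq:intro}
\theta_1\le\sum_{i=1}^k\frac{m_i-n_i}{n_i}\,\|C_i\|_2^2 .
\end{equation}
For square equations this is the existence theorem for MEPs.
\item If all equations but the first are square, we prove $\theta_1\le(\frac1{n_1}-\frac1{m_1})\|C_1\|_{\F}^2$ (Theorem~\ref{thm:frob}). In this case both bounds are attained when $m_1-n_1$ divides $n_1$ (Theorem~\ref{thm:sharp}).
\item If all equations are $m\times n$ with $m>n$, the largest value of $\theta_1/\sum_i\|C_i\|_2^2$ lies between $1/(\lceil\frac n{m-n}\rceil+k-1)$ and $\frac{m-n}n$. For RGEP it equals the first number (Corollary~\ref{cor:worst}). The sum in \eqref{eq:intro} cannot be replaced by an absolute constant times its largest term (Theorem~\ref{thm:log}).
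\item If each equation is compressed to square form by a Gaussian matrix and the resulting MEP has finitely many eigenvalues, then the right-hand side of \eqref{eq:intro} bounds the expected mean of their squared backward errors (Theorem~\ref{thm:sketch}). The truncated SVD of \cite{hazl:2025} does not have this property (Example~\ref{eg:tsvd}).
\end{enumerate}
For $r<k$ the bounds in items 1 and 2 gain a factor $1/(k-r+1)$, and they are again attained for infinitely many sizes.

\subsection{Organization and notation}
Section~\ref{sec:review} recalls the formula for $\theta_1$, and section~\ref{sec:curv} attaches a differential form to a rectangular pencil. The upper bounds are proved in section~\ref{sec:bounds} and their sharpness is examined in section~\ref{sec:sharp}. Section~\ref{sec:alg} treats random compression, and section~\ref{sec:concl} lists what remains open. Appendix~\ref{sec:forms} collects what we need about forms on the complex projective space $\bbP^k$.

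We write $\|\cdot\|_2$ and $\|\cdot\|_{\F}$ for the 2-norm and the Frobenius norm, $A^{\HH}$ for the conjugate transpose, and $\preceq$ for the semidefinite order. The singular values $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ are continued by zeros, and $\sigma_{\min}(A)=\sigma_n(A)$ if $A$ has $n$ columns. Throughout,
\begin{equation}\label{eq:dpsi}
d=k-r+1,\qquad
\psi_i=\sum_{j=1}^{m_i-n_i}\sigma_j^2(C_i)\le(m_i-n_i)\|C_i\|_2^2 .
\end{equation}

\section{The minimal perturbation for one eigen-tuple, a review}\label{sec:review}
Following \cite{hazl:2025}, let $\theta_1$ be the infimum of $\sum_i\|\widehat C_i-C_i\|_{\F}^2$ over all data $\widehat C_i$ for which \eqref{eq:RMEP} has a solution. For $\bv=[v_0,\ldots,v_k]^{\T}\in\bbC^{k+1}$, put
$$
R_i(\bv)=v_0A_i-\sum_{s=1}^kv_sB_{is}=C_i(J\bv\otimes I_{n_i}),\qquad J=\diag(1,-1,\ldots,-1).
$$
For unit vectors $\bv$ and $\bx_i$, the vector $\bz=J\bv\otimes\bx_i$ has norm $1$, and the smallest $E$ with $(C_i+E)\bz=0$ is $-C_i\bz\bz^{\HH}$. Its norm is $\|R_i(\bv)\bx_i\|_2$. Hence
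\begin{equation}\label{eq:theta}
\theta_1=\min_{\bv\ne0}\sum_{i=1}^rf_i(\bv),\qquad
f_i(\bv):=\frac{\sigma_{\min}^2(R_i(\bv))}{\|\bv\|_2^2},
\end{equation}
which is \cite[Theorem 4.2]{hazl:2025} when $r=k$. The $f_i$ are continuous functions on $\bbP^k$, and $\sum_if_i(\bv)$ is the squared backward error of the eigenvalue tuple $\lambda_s=v_s/v_0$. Since $E$ has rank at most one, $\theta_1$ does not change if the perturbations are measured in the 2-norm.

Two bounds are immediate. An eigen-tuple of the problem obtained by truncating the SVD of each $C_i$ to rank $n_i$, and an average over all unit vectors $\bv$ and $\bx_i$, give respectively
$$
\theta_1\le\sum_{i=1}^r\sigma_{n_i+1}^2(C_i),\qquad
\theta_1\le\sum_{i=1}^r\frac{\|C_i\|_{\F}^2}{(k+1)n_i}.
$$
Neither detects that a problem is nearly square. If $r=k$, $m_i=n+1$, $n_i=n$, and each $C_i$ has orthonormal rows, both bounds exceed $1/2$, whereas \eqref{eq:intro} gives $k/n$.

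\section{The curvature form of a rectangular pencil}\label{sec:curv}
In this section we consider one equation and drop the subscript $i$. For any orthonormal vectors $\bw_1,\ldots,\bw_l\in\bbC^{k+1}$,
\begin{equation}\label{eq:rows}
\sum_{j=1}^lR(\bw_j)R(\bw_j)^{\HH}
=C\Big(J\sum_{j=1}^l\bw_j\bw_j^{\HH}J\otimes I_n\Big)C^{\HH}\preceq CC^{\HH}.
\end{equation}
For $\tau\ge0$, let
$$
H_\tau(\bv)=R(\bv)^{\HH}R(\bv)+\tau\|\bv\|_2^2I_n,\qquad
\omega_\tau=\frac1n\,\ddc\log\det H_\tau .
$$
The form $\omega_\tau$ is defined wherever $H_\tau$ is nonsingular, and so on all of $\bbP^k$ if $\tau>0$. It is related to the Fubini--Study form $\omega$ by
\begin{equation}\label{eq:class}
\omega_\tau-\omega=\ddc\Big(\frac1n\log\det H_\tau(\bv)-\log\|\bv\|_2^2\Big),
\end{equation}
where the expression in parentheses is invariant under scaling of $\bv$. For $\tau>0$, the total mass of $\omega_\tau$ therefore does not depend on the data. The next lemma shows that $\omega_\tau$ can be large only where $f$ is small.

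\begin{lemma}\label{lm:curv}
The form $\omega_\tau$ is semipositive. At every point where $f>0$,
\begin{equation}\label{eq:curv}
f\cdot\tr\omega_\tau\le\frac\psi n+k\tau+\frac\tau f\,\|C\|_2^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\bv,\bw$ be orthonormal, and write $R=R(\bv)$, $W=R(\bw)$, $H=H_\tau(\bv)$. At $z=0$, the derivatives $\partial_z$, $\partial_{\bar z}$, and $\partial_z\partial_{\bar z}$ of $H_\tau(\bv+z\bw)$ are $R^{\HH}W$, $W^{\HH}R$, and $W^{\HH}W+\tau I_n$. Hence
\begin{align}
n\,\omega_\tau[\bw]
&=\tr\big(H^{-1}(W^{\HH}W+\tau I_n)-H^{-1}W^{\HH}RH^{-1}R^{\HH}W\big)\nonumber\\
&=\tr\big(H^{-1}(\tau I_n+W^{\HH}Q_\tau W)\big),\qquad Q_\tau:=I_m-RH^{-1}R^{\HH}.\label{eq:levi}
\end{align}
The eigenvalues of $Q_\tau$ are $1$, taken $m-n$ times, and $\tau/(\sigma_j^2(R)+\tau)$ for $1\le j\le n$. So $Q_\tau\succeq0$ and $\omega_\tau[\bw]\ge0$.

Suppose that $f=f(\bv)>0$. Then $fH^{-1}\preceq I_n$ and $Q_\tau\preceq Q_0+(\tau/f)(I_m-Q_0)$, where $Q_0$ is the orthogonal projector onto the left null space of $R$ and has rank $m-n$. Sum \eqref{eq:levi} over an orthonormal basis of $\bv^\perp$ and use \eqref{eq:rows} to get
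$$
nf\tr\omega_\tau\le kn\tau+\tr(Q_\tau CC^{\HH})
\le kn\tau+\tr(Q_0CC^{\HH})+\frac{n\tau}f\|C\|_2^2 .
$$
Finally, $\tr(Q_0CC^{\HH})\le\psi$ by Ky Fan's maximum principle.
\end{proof}

For the Frobenius norm we need a matrix-weighted version of the invariance of the total mass.

\begin{lemma}\label{lm:stokes}
Let $X\subseteq\bbP^k$ be an irreducible subvariety of dimension $d\ge1$ on which $R(\bv)$ has full column rank, and let $\nu$ be the probability measure $\omega^d/\deg X$ on its smooth points. At a smooth point, represented by a unit vector $\bv$, put
$$
R=R(\bv),\quad H=R^{\HH}R,\quad P=RH^{-1}R^{\HH},\quad Q=I_m-P,\quad W_j=R(\bw_j),
$$
where $\bw_1,\ldots,\bw_d\in\bv^\perp$ form an orthonormal basis of the tangent space of $X$. Then for every constant $Z\in\bbC^{m\times m}$,
\begin{equation}\label{eq:stokes}
\int_X\sum_{j=1}^d\tr\big(H^{-1}W_j^{\HH}QZW_j\big)\,\rd\nu=d\int_X\tr(PZ)\,\rd\nu .
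\end{equation}
\end{lemma}

\begin{proof}
The sum on the left does not depend on the choice of the basis. For a local holomorphic representative $\bv$ of the points near $X$, define the $(1,0)$-form
$$
\alpha=\tr\big(H^{-1}R^{\HH}Z\,\rd R\big)-\tr(PZ)\,\partial\log\|\bv\|_2^2 .
$$
If $\bv$ is multiplied by a nonvanishing holomorphic function $g$, each of the two terms increases by $\tr(PZ)\,\rd g/g$. So $\alpha$ is well defined and smooth in a neighborhood of $X$. The form $\partial\alpha\wedge\omega^{d-1}$ has type $(d+1,d-1)$ and vanishes on $X$. Hence Stokes' theorem gives
\begin{equation}\label{eq:dbar}
\int_X\bar\partial\alpha\wedge\omega^{d-1}=0 .
\end{equation}

Complete the $\bw_j$ to an orthonormal basis of $\bv^\perp$ and use the chart \eqref{eq:chart}. Then $\alpha=\sum_ja_j\,\rd z_j$ with
$$
a_j=\tr(H^{-1}R^{\HH}ZW_j)-\tr(PZ)\,\frac{\bar z_j}{1+\sum_l|z_l|^2}.
$$
Since $\partial_{\bar z_j}(H^{-1}R^{\HH})=H^{-1}W_j^{\HH}-H^{-1}W_j^{\HH}RH^{-1}R^{\HH}=H^{-1}W_j^{\HH}Q$, at the center of the chart we have
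$$
\partial_{\bar z_j}a_j=\tr(H^{-1}W_j^{\HH}QZW_j)-\tr(PZ).
$$
The integrand in \eqref{eq:dbar} is a nonzero constant times $\big(\sum_{j\le d}\partial_{\bar z_j}a_j\big)\omega^d$, and \eqref{eq:stokes} follows.
\end{proof}

\section{Bound the minimal perturbation}\label{sec:bounds}
\subsection{A bound by singular values}
Lemma~\ref{lm:curv} concerns one equation, but \eqref{eq:theta} requires a single $\bv$ that serves all of them. We obtain one by averaging against the wedge product of their curvature forms.

\begin{theorem}\label{thm:main}
Let $1\le r\le k$ and $m_i\ge n_i$ for $1\le i\le r$. With $d$ and $\psi_i$ as in \eqref{eq:dpsi},
\begin{equation}\label{eq:main}
\theta_1\le\frac1d\sum_{i=1}^r\frac{\psi_i}{n_i}
\le\frac1d\sum_{i=1}^r\frac{m_i-n_i}{n_i}\,\|C_i\|_2^2 .
\end{equation}
\end{theorem}

\begin{proof}
Fix $\tau>0$, and let $\omega_{i,\tau}$ be the form of section~\ref{sec:curv} for the $i$th equation. Put
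$$
\mu=\omega_{1,\tau}\wedge\cdots\wedge\omega_{r,\tau}\wedge\omega^{k-r},
$$
and let $\mu_i$ be the same product with the factor $\omega_{i,\tau}$ replaced by $\omega$. All factors are semipositive, so $\mu$ and $\mu_i$ are nonnegative measures on $\bbP^k$. By \eqref{eq:class} and Stokes' theorem, each has total mass $\int\omega^k=1$. Lemma~\ref{lm:wedge} gives
\begin{equation}\label{eq:dom}
\mu\le\frac{\tr\omega_{i,\tau}}d\,\mu_i .
\end{equation}
Write $a_+=\max\{a,0\}$. Applying Lemma~\ref{lm:curv} at the points where $f_i>\sqrt\tau$, we find that on all of $\bbP^k$
$$
(f_i-\sqrt\tau)_+\tr\omega_{i,\tau}\le\frac{\psi_i}{n_i}+k\tau+\sqrt\tau\,\|C_i\|_2^2 .
$$
Together with \eqref{eq:dom}, this yields
$$
\int f_i\,\rd\mu\le\sqrt\tau+\int(f_i-\sqrt\tau)_+\,\rd\mu
\le\sqrt\tau+\frac1d\Big(\frac{\psi_i}{n_i}+k\tau+\sqrt\tau\,\|C_i\|_2^2\Big).
$$
By \eqref{eq:theta}, $\theta_1\le\sum_i\int f_i\,\rd\mu$. Letting $\tau\to0$ completes the proof.
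\end{proof}

\begin{remark}
The equations may be rescaled before Theorem~\ref{thm:main} is applied. Thus, if $\epsilon_1,\ldots,\epsilon_r>0$ satisfy $\sum_i\psi_i/(n_i\epsilon_i^2)\le d$, then there is a unit vector $\bv$ with $\sum_if_i(\bv)/\epsilon_i^2\le1$. In particular, the $r$ pseudospectra $\{f_i\le\epsilon_i^2\}$ have a common point.
\end{remark}

\subsection{A bound by the Frobenius norm}
Theorem~\ref{thm:main} involves the largest singular values of $C_i$. If only the first equation is nonsquare, $\|C_1\|_2^2$ can be replaced by the mean $\|C_1\|_{\F}^2/m_1$ of the squared singular values. This covers every RGEP and every single pencil in several parameters.

\begin{theorem}\label{thm:frob}
Let $1\le r\le k$, $m_1\ge n_1$, and $m_i=n_i$ for $2\le i\le r$. Then
\begin{equation}\label{eq:frob}
\theta_1\le\frac1d\Big(\frac1{n_1}-\frac1{m_1}\Big)\|C_1\|_{\F}^2 .
\end{equation}
\end{theorem}

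\begin{proof}
The common zero set of the $r-1$ forms $\det R_i(\bv)$, $i\ge2$, contains an irreducible subvariety $X$ of dimension $d$. Drop the subscript of the first equation and let $\theta=\min_Xf$. Since $\theta_1\le\theta$, it suffices to bound $\theta$, and we may assume $\theta>0$. Then Lemma~\ref{lm:stokes} applies, and $H\succeq\theta I_n$ in its notation. With $Z=I_m$ it gives
\begin{equation}\label{eq:mass}
\int_X\sum_j\|QW_jH^{-1/2}\|_{\F}^2\,\rd\nu=dn .
\end{equation}
Let $G=CC^{\HH}+\delta I_m$ with $\delta>0$, and let $\bar P=\int_XP\,\rd\nu$. We estimate both terms of
$$
\tr G=\tr((I_m-\bar P)G)+\tr(\bar PG)
$$
from below. By \eqref{eq:rows},
$\tr(QG)\ge\sum_j\|QW_j\|_{\F}^2\ge\theta\sum_j\|QW_jH^{-1/2}\|_{\F}^2$.
Hence \eqref{eq:mass} implies
\begin{equation}\label{eq:part1}
\tr((I_m-\bar P)G)\ge\theta dn .
\end{equation}

For the second term, take $Z=G^{-1/2}$ in \eqref{eq:stokes}. The $j$th summand there is the Frobenius inner product of $QZW_j$ and $QW_jH^{-1}$. By \eqref{eq:rows} and \eqref{eq:mass},
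$$
\sum_j\|QZW_j\|_{\F}^2\le\tr(QZCC^{\HH}ZQ)\le m-n,\qquad
\int_X\sum_j\|QW_jH^{-1}\|_{\F}^2\,\rd\nu\le\frac{dn}\theta .
$$
The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:CS}
d^2\big(\tr(\bar PG^{-1/2})\big)^2\le(m-n)\,\frac{dn}\theta .
\end{equation}
The matrix $\bar P$ is positive semidefinite with trace $n$. So, in an orthonormal eigenbasis of $G$, the diagonal of $\bar P/n$ is a probability vector. Jensen's inequality for $x\mapsto x^{-1/2}$ shows that
$\big(\tr(\bar PG^{-1/2})\big)^2\ge n^3/\tr(\bar PG)$.
Therefore \eqref{eq:CS} forces $m>n$ and
\begin{equation}\label{eq:part2}
\tr(\bar PG)\ge\frac{\theta dn^2}{m-n}.
\end{equation}
Adding \eqref{eq:part1} and \eqref{eq:part2} gives $\|C\|_{\F}^2+m\delta\ge\theta dnm/(m-n)$. Let $\delta\to0$.
\end{proof}

\section{When are the bounds attained?}\label{sec:sharp}
\subsection{Multiplication by a linear form}
For $t\ge0$, let $\mathcal P_t$ be the space of homogeneous polynomials of degree $t$ in $y_0,\ldots,y_d$. Give it the inner product in which the monomials are orthogonal and $\|y_0^{a_0}\cdots y_d^{a_d}\|^2=a_0!\cdots a_d!$. The adjoint of multiplication by $y_j$ is then $\partial/\partial y_j$. For $t\ge1$, define the pencil
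$$
M_t(\bv):\mathcal P_{t-1}\to\mathcal P_t,\qquad
M_t(\bv)g=t^{-1/2}(v_0y_0+\cdots+v_dy_d)\,g,
$$
written in orthonormal bases. Its size is $\binom{t+d}d\times\binom{t+d-1}d$. The inequality in the next lemma is Bombieri's inequality \cite{bbem:1990} for a linear factor, and the proof is in the manner of \cite{rezn:1993}.

\begin{lemma}\label{lm:bombieri}
The block row of coefficients of $M_t$ has orthonormal rows, and
$$
\sigma_{\min}^2(M_t(\bv))\ge\frac{|v_0|^2+\cdots+|v_d|^2}t .
$$
\end{lemma}

\begin{proof}
The Gram matrix of the rows is $t^{-1}\sum_jy_j\,\partial/\partial y_j$, which is the identity on $\mathcal P_t$ by Euler's formula. Multiplication $L$ by $\sum_{j\le d}v_jy_j$ satisfies $L^{\HH}L=LL^{\HH}+\sum_{j\le d}|v_j|^2I$ by the product rule, and $LL^{\HH}\succeq0$.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $1\le r\le k$ and $m_i=n_i$ for $2\le i\le r$, and suppose that
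$$
m_1=c\binom{t+d}d,\qquad n_1=c\binom{t+d-1}d
$$
for some integers $c,t\ge1$. Then there are data with $\theta_1>0$ for which \eqref{eq:main} and \eqref{eq:frob} hold with equality throughout. For $r=k$, the condition on the sizes says that $m_1-n_1$ is positive and divides $n_1$.
\end{theorem}

\begin{proof}
Let $R_1$ be the direct sum of $c$ copies of $M_t$, and let $R_i(\bv)=t^{-1/2}v_{d+i-1}I_{n_i}$ for $2\le i\le r$. As $d+r-1=k$, Lemma~\ref{lm:bombieri} gives $\sum_if_i\ge1/t$ everywhere. On the other hand, $\|C_1\|_2=1$, $\|C_1\|_{\F}^2=m_1$, and $(m_1-n_1)/n_1=d/t$. So all the upper bounds equal $1/t$.
\end{proof}

The same pencils nearly attain \eqref{eq:intro} when every equation is nonsquare.

\begin{corollary}\label{cor:worst}
Let $r=k$, and let all equations be $m\times n$ with $m>n$. Put $t=\lceil n/(m-n)\rceil$. Then
\begin{equation}\label{eq:worst}
\frac1{t+k-1}\le\max\frac{\theta_1}{\sum_{i=1}^k\|C_i\|_2^2}\le\frac{m-n}n,
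\end{equation}
where the maximum is over all nonzero data. For $k=1$ the maximum equals $1/t$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:main}. For the lower bound, write $n$ as a sum of at most $m-n$ positive integers $t_a\le t$. Let $R_1$ be the direct sum of the $(t_a+1)\times t_a$ pencils $M_{t_a}$, and let $R_i(\bv)=t^{-1/2}v_iI_n$ for $i\ge2$. Append zero rows to bring each of them to $m$ rows. Then $\theta_1\ge1/t$ and $\sum_i\|C_i\|_2^2=1+(k-1)/t$.

Now let $k=1$ and $\theta_1>0$. The pencil has full column rank at every point of $\bbP^1$. Its Kronecker canonical form \cite[Chapter XII]{gant:1959} therefore consists of $m-n$ blocks of sizes $(\kappa_a+1)\times\kappa_a$, with $\kappa_a\ge0$ and $\sum_a\kappa_a=n$. One of them has $\kappa:=\kappa_a\ge t$. So both coefficient matrices map some subspace of dimension $\kappa$ into a common subspace of dimension $\kappa+1$. Restriction to these subspaces, in orthonormal bases, does not decrease $\theta_1$ and does not increase $\|C_1\|_2$. Theorem~\ref{thm:main} for the restricted pencil gives $\theta_1\le\|C_1\|_2^2/\kappa\le\|C_1\|_2^2/t$.
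\end{proof}

For fixed $k$, the ratio of the two bounds in \eqref{eq:worst} tends to $1$ as $m/n\to1$.

\begin{remark}
For $r=1$ the results have a geometric reading. A subspace of $\bbC^{k+1}\otimes\bbC^n$ of codimension $m\ge n+k$ need not contain a nonzero product vector \cite{part:2004}. Take the rows of $C_1$ orthonormal, with this subspace as null space. Theorem~\ref{thm:main} shows that some unit product vector always lies within squared distance $(m-n)/(kn)$ of the subspace. By the proof of Theorem~\ref{thm:sharp}, this is optimal for the sizes listed there. It is not optimal for all sizes, since the distance is $0$ when $m<n+k$.
\end{remark}

\subsection{The contributions of the equations accumulate}
In the examples so far one equation dominates, so one might hope to replace the sum in \eqref{eq:intro} by a multiple of its largest term. The multiple would have to grow at least like $\ln k$.

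\begin{theorem}\label{thm:log}
Let $r=k\ge2$, $n\ge2$, and $q=k^{-1/(n-1)}$. There is an RMEP with all equations of size $(n+1)\times n$ and all $\|C_i\|_2=1$ for which
$$
\theta_1=\frac1{1+q+\cdots+q^{n-1}} .
$$
For fixed $k$, these problems satisfy $n\theta_1\to\frac{k\ln k}{k-1}$ as $n\to\infty$.
\end{theorem}

\begin{proof}
We use a $q$-analogue of $M_n$, whose entries are of the type of the Clebsch--Gordan coefficients of quantum $SU(2)$. Put $u_j=(1-q^j)/(1-q^n)$ for $0\le j\le n$, and $b=u_1$. Then $u_0=0$, $u_n=1$, and, because $q^{n-1}=1/k$,
\begin{equation}\label{eq:rec}
u_j=b+qu_{j-1},\qquad 1-u_{j-1}=\frac bk+q^{-1}(1-u_j)\quad\mbox{for $1\le j\le n$}.
\end{equation}
For $\bx=[x_1,\ldots,x_n]^{\T}$ and $x_0=x_{n+1}=0$, define $R_i$ by
$$
(R_i(\bv)\bx)_j=v_0\sqrt{1-u_j}\,x_{j+1}-v_i\sqrt{u_j}\,x_j\quad\mbox{for $0\le j\le n$}.
$$
The rows of $C_i$ are unit vectors with disjoint supports, so $\|C_i\|_2=1$. Expanding the squares and using \eqref{eq:rec}, we get
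\begin{align*}
\|R_i(\bv)\bx\|_2^2
&\ge\sum_{j=1}^n\big((1-u_{j-1})|v_0|^2+u_j|v_i|^2\big)|x_j|^2
 -2|v_0v_i|\sum_{j=1}^{n-1}\sqrt{u_j(1-u_j)}\,|x_jx_{j+1}|\\
&=b\Big(\frac{|v_0|^2}k+|v_i|^2\Big)\|\bx\|_2^2
 +\sum_{j=1}^{n-1}\Big(\sqrt{(1-u_j)/q}\,|v_0x_j|-\sqrt{qu_j}\,|v_ix_{j+1}|\Big)^2 .
\end{align*}
Hence $\sum_if_i\ge b$ everywhere. At $\bv=[0,1,0,\ldots,0]^{\T}$ we have $f_1=u_1=b$ and $f_i=0$ for $i\ge2$. So $\theta_1=b=(1-q)/(1-q^n)$. Finally, $n(1-q)\to\ln k$ and $q^n\to1/k$.
\end{proof}

\section{Seek eigen-tuples that meet the bound}\label{sec:alg}
Let $r=k$. The averaging in the proof of Theorem~\ref{thm:main} can be carried out by solving one MEP, of the same size as the one solved in \cite[section 5]{hazl:2025}. Let $S_i\in\bbC^{n_i\times m_i}$ be independent matrices with independent standard complex Gaussian entries, and consider
\begin{equation}\label{eq:MEP}
\det\big(S_iR_i(\bv)\big)=0\quad\mbox{for $1\le i\le k$}.
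\end{equation}
If \eqref{eq:MEP} has finitely many solutions in $\bbP^k$, then by B\'ezout's theorem it has $N=n_1\cdots n_k$ of them, counted with multiplicity. Algorithm~\ref{alg:sketch} uses them as approximate eigenvalue tuples and takes the vectors from the original rectangular equations.

\begin{algorithm}[ht]
\caption{Approximate eigen-tuples by random compression}\label{alg:sketch}
\begin{algorithmic}[1]
\REQUIRE $A_i,B_{is}\in\bbC^{m_i\times n_i}$ with $m_i\ge n_i$ for $1\le i,s\le k$;
\ENSURE $N$ approximate eigen-tuples in homogeneous form.
\STATE draw the Gaussian matrices $S_1,\ldots,S_k$;
\STATE solve MEP \eqref{eq:MEP} for its eigenvalues $\bv_1,\ldots,\bv_N$, scaled to unit length;
\STATE for all $i,j$, compute a unit right singular vector $\bx_{i,j}$ of $R_i(\bv_j)$ for $\sigma_{\min}(R_i(\bv_j))$;
\RETURN $(\bv_j,\bx_{1,j},\ldots,\bx_{k,j})$ and $\sum_if_i(\bv_j)$ for $1\le j\le N$.
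\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sketch}
Let $r=k$, and suppose that \eqref{eq:MEP} has finitely many solutions in $\bbP^k$ for at least one choice of $S_1,\ldots,S_k$. Then it does so almost surely, and
$$
\bbE\Big[\frac1N\sum_{j=1}^Nf_i(\bv_j)\Big]\le\frac{\psi_i}{n_i}\le\frac{m_i-n_i}{n_i}\|C_i\|_2^2
\quad\mbox{for $1\le i\le k$}.
$$
\end{theorem}

\begin{proof}
The dimension of the solution set is upper semicontinuous in $(S_1,\ldots,S_k)$ for the Zariski topology. So the set is finite almost surely.

Fix $i$ and condition on the $S_l$ with $l\ne i$. For almost all of them, \eqref{eq:MEP} has finitely many solutions for almost every $S_i$. The other $k-1$ equations then define a curve, with irreducible components $\Gamma_a$ of multiplicities $e_a$, and $\sum_ae_a\deg\Gamma_a=N/n_i$. For $k=1$ this curve is $\bbP^1$. The $\bv_j$, with their multiplicities, are the zeros of $\det(S_iR_i)$ on the normalizations of the $\Gamma_a$, each taken $e_a$ times. On each $\Gamma_a$, the matrix $R_i$ has full column rank outside a finite set $\Sigma_a$.

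Outside $\Sigma_a$, write $R_i=U(R_i^{\HH}R_i)^{1/2}$ with $U^{\HH}U=I_{n_i}$. Since $S_iU$ is a square standard Gaussian matrix, $\log|\det(S_iU)|^2$ is integrable and its law does not depend on the point. Thus, for a local holomorphic representative $\bv(z)$,
$$
\bbE\log|\det(S_iR_i)|^2=\log\det(R_i^{\HH}R_i)+\mathrm{const}.
$$
The right-hand side is locally integrable, being the logarithm of a sum of squared moduli of holomorphic minors plus a constant. By the Poincar\'e--Lelong formula and Fubini's theorem, as in \cite{edko:1995,shze:1999}, the expected counting measure of the zeros is $\ddc\log\det(R_i^{\HH}R_i)$.

Outside $\Sigma_a$ this measure is $n_i\omega_{i,0}$, and on $\Sigma_a$ we have $f_i=0$. Lemma~\ref{lm:curv} with $\tau=0$ gives
$f_in_i\omega_{i,0}\le f_in_i(\tr\omega_{i,0})\,\omega\le\psi_i\,\omega$.
Hence the conditional expectation of $\sum_jf_i(\bv_j)$ is
$$
\sum_ae_a\int_{\Gamma_a\setminus\Sigma_a}f_i\,n_i\,\omega_{i,0}
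\le\psi_i\sum_ae_a\deg\Gamma_a=\frac{N\psi_i}{n_i}.
$$
Taking the expectation over the remaining $S_l$ completes the proof.
\end{proof}

By Markov's inequality, for any $c>1$ the best of the $N$ eigen-tuples has squared backward error at most $c\sum_i\psi_i/n_i$ with probability at least $1-1/c$. The alternating scheme of \cite{hazl:2025} never increases this error, so it keeps the guarantee when started from that eigen-tuple. Compression by the truncated SVD admits no such bound.

\begin{example}\label{eg:tsvd}
Let $k=1$, $n\ge2$, $D=\diag(\sqrt2,1,\ldots,1)$, and
$$
A_1=\begin{bmatrix}0\\ I_n\end{bmatrix},\qquad B_{11}=\begin{bmatrix}D\\0\end{bmatrix}\in\bbC^{(n+1)\times n}.
$$
Then $C_1C_1^{\HH}=\diag(2,\ldots,2,1)$, so the truncated SVD deletes the last row. The remaining pencil is triangular and all its eigenvalues equal $0$. Each has squared backward error $\sigma_{\min}^2(A_1)=1$, whereas the expected mean for Algorithm~\ref{alg:sketch} is at most $2/n$. This does not conflict with \cite{hazl:2025,itmu:2016}. There one perturbation has to serve all eigen-tuples at once, while here each eigen-tuple has its own.
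\end{example}

\section{Conclusions}\label{sec:concl}
The existence theorem for MEPs is stable under the addition of rows. An RMEP with $m\times n$ equations lies within relative distance $\sqrt{(m-n)/n}$ of the solvable problems in the norm $(\sum_i\|C_i\|_2^2)^{1/2}$, and for fixed $k$ this is asymptotically exact as $m/n\to1$. When only one equation is nonsquare, the worst case is determined exactly in both norms for the sizes of Theorem~\ref{thm:sharp}, and multiplication by a linear form attains it.

Two questions are not settled here. For $k$ equations of size $(n+1)\times n$ and unit norm, with $n$ large, we place the worst value of $n\theta_1$ only between about $\ln k$ and $k$. We also do not know whether Theorem~\ref{thm:frob} extends additively to two or more nonsquare equations.

\appendix
\section{Forms on projective space}\label{sec:forms}
We write $\ddc=\frac{\ri}{2\pi}\partial\bar\partial$, and $\omega=\ddc\log\|\bv\|_2^2$ is the Fubini--Study form on $\bbP^k$. An orthonormal basis $\bv,\bw_1,\ldots,\bw_k$ of $\bbC^{k+1}$ gives the chart
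\begin{equation}\label{eq:chart}
(z_1,\ldots,z_k)\mapsto\bv+z_1\bw_1+\cdots+z_k\bw_k,
\end{equation}
which identifies the tangent space at $\bv$ with $\bv^\perp$. At the center of the chart, a real $(1,1)$-form is $\beta=\frac{\ri}{2\pi}\sum_{j,l}\beta_{jl}\,\rd z_j\wedge\rd\bar z_l$ with a Hermitian matrix $[\beta_{jl}]$, and $\omega$ has the matrix $I_k$. We put $\beta[\bw_j]=\beta_{jj}$ and $\tr\beta=\sum_j\beta_{jj}$, and we call $\beta$ {\em semipositive\/} if its matrix is positive semidefinite. If $\beta=\ddc\phi$, then $\beta[\bw]=\partial_z\partial_{\bar z}\phi(\bv+z\bw)$ at $z=0$.

We use the following standard facts; see \cite[Chapter III]{dema:2012} and \cite{grha:1978}. Here $X\subseteq\bbP^k$ is an irreducible subvariety of dimension $l\ge1$, and integrals are taken over its smooth points.
\begin{enumerate}
\item A wedge product of $k$ semipositive $(1,1)$-forms is a nonnegative measure.
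\item $\int_X\omega^l=\deg X$.
\item (Stokes' theorem) $\int_X\rd\xi=0$ for every $(2l-1)$-form $\xi$ that is smooth near $X$.
\item (Poincar\'e--Lelong formula) For a holomorphic function $g\not\equiv0$ on a disc, $\ddc\log|g|^2$ is the measure that counts the zeros of $g$ with multiplicity.
\end{enumerate}

\begin{lemma}\label{lm:wedge}
Let $\beta,\beta_2,\ldots,\beta_r$ be semipositive $(1,1)$-forms, $T=\beta_2\wedge\cdots\wedge\beta_r$, and $d=k-r+1\ge1$. Then
$$
\beta\wedge\omega^{d-1}\wedge T\le\frac{\tr\beta}d\,\omega^d\wedge T .
$$
\end{lemma}

\begin{proof}
The statement is pointwise, and both sides are linear in each $\beta_l$. So we may assume that $\beta_l=\ri\,\xi_l\wedge\bar\xi_l$ for $(1,0)$-forms $\xi_2,\ldots,\xi_r$. If these are linearly dependent, then $T=0$. Otherwise, choose the chart \eqref{eq:chart} so that they span the same space as $\rd z_{d+1},\ldots,\rd z_k$. Then $T$ is a positive multiple of $\bigwedge_{j>d}\ri\,\rd z_j\wedge\rd\bar z_j$, and the left-hand side equals $\frac1d\big(\sum_{j\le d}\beta_{jj}\big)\omega^d\wedge T$. Finally, $\sum_{j\le d}\beta_{jj}\le\tr\beta$.
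\end{proof}

\end{document}
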